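# On the forecast horizon for the spread of a biological population

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far ahead an invasion can be forecast from $n$ observed dispersal distances when the kernel is only known to be symmetric. The model is a one-dimensional integrodifference equation with a step initial state and a known, increasing, sufficiently regular monostable growth function. The horizon is the time the population needs to establish under immigration at a rate of order $1/n$. It is $\log n/\log R_0$ if the low-density growth rate $R_0$ exceeds one, and of order $n^{1-1/\beta}$ under a weak Allee effect with exponent $\beta$. Before the horizon the empirical kernel predicts all arrival times with negligible relative error, uniformly over kernels. Beyond it no estimator does. Without an Allee effect we also find the minimax rate for the population density. Under a strong Allee effect, for a symmetric kernel with a bounded positive density, there is no horizon: the estimated spread rate is asymptotically normal and can be bootstrapped, with no moment condition.

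*MSC:* primary 62G05; secondary 62C20, 62G20, 92D25

*Keywords:* Integrodifference equation; Allee effect; Minimax risk; Harnack inequality; Bootstrap

## 1. Introduction and results

Forecasts of biological invasions depend on the tail of the dispersal kernel, which is the part of the kernel that data describe worst (Kot et al., 1996). Clark et al. (2001a) proposed to avoid the choice of a kernel by using the empirical distribution of the observed displacements. They obtained normal and stable limits for the resulting estimator of the spread rate. Their theory needs a finite moment generating function, which no sample can confirm, and it excludes Allee effects. Clark et al. (2001b, 2003) went on to study extreme dispersal events and to ask what can be forecast at all.

We answer this question for the deterministic model, with no condition on the tail of the kernel.

The density of the population in generation $t$ is given by

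$$u_{t+1}(x)=\int_{-\infty}^{\infty} g(u_t(x-y))\,\mathrm dF(y),\qquad u_0(x)=I\{x\le 0\}, \tag{1.1}$$

where $F$ is the distribution of a displacement $X$. The growth function $g:[0,1]\to[0,1]$ is known, and we always assume that

$$g\in C^1[0,1],\quad g'>0,\quad g(0)=0,\quad g(1)=1,\quad g'(1)<1. \tag{1.2}$$

Let $R_0=g'(0)$. In this section growth is monostable:

$$g(u)-u\ge ru^\beta(1-u)\quad\text{for some } r>0,\ \beta\ge1. \tag{1.3}$$

Our main theorem also requires that

$$\text{either } R_0>1 \text{ and } g' \text{ is Lipschitz, or } g \text{ is convex near } 0. \tag{1.4}$$

Conditions (1.3) and (1.4) hold for every $g$ analytic on $[0,1]$ that satisfies (1.2) and $g(u)>u$ on $(0,1)$. We do not assume $g(u)\le R_0u$, so the formula of Weinberger (1982) for the spread rate need not apply. The front may be pulled or pushed, or it may accelerate. For acceleration under given tail conditions in related models we refer to Garnier (2011), Alfaro and Coville (2017), Liu and Kot (2019) and Bouin et al. (2021, 2024).

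We wish to forecast the arrival times

$$A(x)=A_F(x)=\min\{t: u_t(x)\ge1/2\}.$$

Let $X_1,\dots,X_n$ be independent with distribution $F$. For symmetric $F$ let $\hat F_n$ put mass $1/(2n)$ at each of the points $\pm X_i$, and let $\hat A_n=A_{\hat F_n}$. The horizon is expressed through

$$T(\varepsilon)=\min\{t:q_t\ge1/2\},\qquad q_0=0,\quad q_{t+1}=(g(q_t)+\varepsilon)\wedge1.$$

This is the time needed to colonize an empty site that receives $\varepsilon$ immigrants per generation. It does not involve the kernel.

**Theorem 1.1.** *If (1.2)–(1.4) hold, then for any $0<\delta<1$ there is a constant $C=C(g,\delta)$ with the following property. For every $n$ and every symmetric $F$, with probability at least $1-\delta$,*

$$|\hat A_n(x)-A(x)|\le\delta\,(A(x)\wedge\hat A_n(x))+C$$

*for all $x$ such that $A(x)\wedge\hat A_n(x)<T(C/n)$.*

The next result shows that no method can see further. The obstruction is present at every symmetric kernel, however light its tail.

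**Theorem 1.2.** *If (1.2) and (1.3) hold, then there is a constant $C=C(g)$ with the following property. Let $F$ be symmetric, $0<\varepsilon<1$ and $h>0$. Let $F_x$ be the sum of $(1-\varepsilon)F$ and masses $\varepsilon/2$ at $\pm2x$. For all large $x$ we have $A_F(x)>h$ and $A_{F_x}(x)\le T(\varepsilon/8)+C$, and every estimator $\tilde A=\tilde A(X_1,\dots,X_n)$ satisfies*

$$\max_{G\in\{F,F_x\}}E_G|\tilde A-A_G(x)\wedge h|\ge\tfrac12(1-\varepsilon)^n\,(h-T(\varepsilon/8)-C).$$

The minimax risk of a forecast over $h$ generations is

$$\mathcal R(n,h)=\inf_{\tilde A}\ \sup_{F\text{ symmetric}}E\sup_x|\tilde A(x)-A_F(x)\wedge h|.$$

**Corollary 1.1.** *Assume (1.2)–(1.4) and let $h_n\to\infty$. Then $\mathcal R(n,h_n)=o(h_n)$ if and only if*

$$\limsup_{n\to\infty}h_n/T(K/n)\le1\quad\text{for every }K>0. \tag{1.5}$$

*If (1.5) holds, the risk of $\hat A_n\wedge h_n$ is $o(h_n)$.*

As $\varepsilon\downarrow0$ we have $T(\varepsilon)\sim\log(1/\varepsilon)/\log R_0$ if $R_0>1$. If $R_0=1$, then $T(\varepsilon)\sim\int_0^{1/2}(\varepsilon+g(u)-u)^{-1}\mathrm du$, because near zero successive increments of $q_t$ have ratio close to one. Thus (1.5) takes the following forms.

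| Growth near $0$ | Forecasting is possible if and only if |
|---|---|
| $R_0>1$ | $\limsup h_n/\log n\le1/\log R_0$ |
| $g(u)-u\sim ru(\log(1/u))^{-\alpha}$, $\alpha>0$ | $\limsup h_n/(\log n)^{1+\alpha}\le1/(r(1+\alpha))$ |
| $g(u)-u\sim ru^\beta$, $\beta>1$ | $h_n=o(n^{1-1/\beta})$ |

When there is no Allee effect we can find the exact order of the risk for the whole density, and symmetry is not needed. Let $\hat u_t$ solve (1.1) with the ordinary empirical distribution $F_n$.

**Theorem 1.3.** *Assume that (1.2) holds, $R_0>1$, $g'$ is Lipschitz and $g(u)/u$ is nonincreasing. There is a constant $C=C(g)$ such that for all $n,t\ge1$*

$$\frac1C\Big(\frac{R_0^t}{n}\wedge1\Big)^{1/2}\le\inf_{\tilde u}\sup_FE\sup_x|\tilde u(x)-u_t(x)|\le\sup_FE\sup_x|\hat u_t(x)-u_t(x)|\le C\Big(\frac{R_0^t}{n}\Big)^{1/2},$$

*where $F$ ranges over all distributions.*

So each additional generation of forecast costs a factor $R_0$ in sample size.

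The lower bounds use Le Cam's two-point method, in the spirit of Bahadur and Savage (1956). The main difficulty lies in Theorem 1.1. A direct estimate amplifies the sampling error by $\max g'$ in each generation, which can never give more than $O(\log n)$ generations. Following Fife and McLeod (1977), we exchange errors in density for shifts. For an arbitrary kernel, however, there may be no travelling wave to shift, and there is no fixed length scale. We shift in time instead, using a Harnack-type inequality whose constants do not depend on the kernel (Lemma 3.2). It is proved with a Feynman–Kac representation, a tool used for fronts by Bramson (1983). We know of no earlier stability theorem for fronts with an Allee effect that is uniform over kernels.

## 2. Strong Allee effect and the bootstrap

Under a strong Allee effect a small stream of immigrants never establishes, so $T(\varepsilon)=\infty$ for small $\varepsilon$. This suggests that there is no horizon. We assume that

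$$R_0<1,\quad g\text{ has exactly one fixed point }\alpha\text{ in }(0,1),\quad g'(\alpha)>1. \tag{2.1}$$

Waves for such models were studied by Lui (1983) and Wang et al. (2002). In general their speed has no closed form.

Let $m_t(F)=\sup\{x:u_t(x)\ge1/2\}$ and $c(F)=\limsup_{t\to\infty}m_t(F)/t$, and put $c_0=c(F)$ and $\hat c_n=c(\hat F_n)$. Let $\hat c_n^*$ be computed in the same way from a sample of size $n$ drawn with replacement from $X_1,\dots,X_n$. We write $\|\cdot\|$ for the supremum norm.

**Theorem 2.1.** *Assume (1.2) and (2.1), and let $F$ be symmetric with a bounded, everywhere positive density. Then $c_0$ is finite, and there are $C$ and $\varepsilon_0>0$, depending on $g$ and $F$, such that*

$$|m_t(F_1)-c_0t|\le C(1+t\|F_1-F\|) \tag{2.2}$$

*for all $t$ and all distribution functions $F_1$ with $\|F_1-F\|\le\varepsilon_0$. Also,*

$$n^{1/2}(\hat c_n-c_0)\xrightarrow{\mathscr D}N(0,\sigma^2)$$

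*with $0\le\sigma^2<\infty$. The conditional distribution of $n^{1/2}(\hat c_n^*-\hat c_n)$ given the data converges weakly, in probability, to the same limit.*

By (2.2), the error in the predicted position is $O_P(1+tn^{-1/2})$ uniformly in $t$, even for the Cauchy kernel. Unlike the results of Section 1, Theorem 2.1 is not uniform in $F$. The variance $\sigma^2$ is given at the end of Section 3.

## 3. Proofs

Unless stated otherwise, $C$ denotes constants that depend only on $g$. We put $f(u)=g(u)-u$, $\kappa=\min g'$, $\Lambda=\max g'$ and $F*\psi(x)=\int\psi(x-y)\,\mathrm dF(y)$. We fix $\rho<1$ and $0<\gamma_0\le1/4$ such that $g'\le\rho$ on $[1-\gamma_0,1]$. The recursion in (1.1) preserves order, and it preserves monotonicity in $x$.

Up to the proof of Corollary 1.1, $F$ is symmetric and (1.3) holds. Let $S_j$ be a random walk with step distribution $F$, and let $w(t,x)=w_t(x)$ be a solution of the recursion. The *backward walk* from $(t,x)$ is $Y_j=(t-j,x+S_j)$, $0\le j\le t$. The sequence $M_j=w(Y_j)$ satisfies $M_j=E(g(M_{j+1})\mid S_1,\dots,S_j)$. Hence it is a nonnegative supermartingale, and

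$$E\sum_{0\le j\le t}f(M_j)\le2,\qquad P\{\max_jM_j\ge1/2\}\le2M_0. \tag{3.1}$$

**Lemma 3.1.** *There is $\nu=\nu(g)>0$, and for each $0<b<1$ a constant $C_b=C_b(g)$, with the following property. If $w_t$ is a solution with nonincreasing $w_0:\mathbb R\to[0,1]$ and $w_s(x)\ge b$, then*

$$1-w_{s+t}(x)\le C_bt^{-1-\nu},\qquad t\ge1.$$

**Proof.** By comparison and translation we may take $s=x=0$, $b\le1/2$ and $w_0(x)=bI\{x\le0\}$. Let $\theta_t=1-w_t(0)$ and $P_t(x)=P\{S_t\ge x\}$. Then $w_t\ge bP_t$, and $P_t\ge P_j/2$ for $j\le t$ by symmetry.

Consider the backward walk from $(t,0)$ and let $1\le j\le t/2$. The event $\{S_j\ge0,\ P_j(S_j)>1/4\}$ has probability at least $1/4$, and on it $b/8\le M_j\le1-\theta_{t-j}$. So (1.3) and (3.1) give $\sum_{t/2\le s<t}\theta_s\le Cb^{-\beta}$. Using this also with $\lfloor t/2\rfloor$ in place of $t$, we get $\sum_{t/4\le s<t}\theta_s\le Cb^{-\beta}$.

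For $t\ge4$ there is therefore an $s\in[t/4,3t/4]$ with $\theta_s+\theta_{t-s}\le Cb^{-\beta}/t$. If this bound is at most $1/2$, then $w_s\ge w_0$, and so $\theta_t\le\theta_{t-s}$. In all cases

$$\theta_t\le Cb^{-\beta}/t. \tag{3.2}$$

Next let $\nu=1/(2\beta)$, let $t$ be large, and choose $y\ge0$ with $P\{S_t>y\}\le t^{-\nu}\le P\{S_t\ge y\}$. Then $w_t(y)\ge bt^{-\nu}$. Applying (3.2) at the point $(t,y)$, we find that

$$1-w_s(y)\le Cb^{-\beta}t^{-1/2}\le\gamma_0,\qquad s\ge2t.$$

For these $s$ it follows that

$$1-w_{s+1}(x)\le\rho E(1-w_s(x+X))+P\{x+X>y\}.$$

Iterating $t$ times, we obtain

$$\theta_s\le\rho^t+\sum_{1\le i\le t}\rho^{i-1}P\{S_i>y\},\qquad s\ge3t.$$

Lévy's inequality states that $P\{\max|\xi_l|>y\}\le2P\{|\sum\xi_l|>y\}$ for independent symmetric $\xi_l$ (Ledoux and Talagrand, 1991, Proposition 2.3). Splitting $S_t$ into $\lfloor t/i\rfloor$ blocks of length $i$ and a remainder, we get

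$$1-(1-P\{|S_i|>y\})^{\lfloor t/i\rfloor}\le4t^{-\nu}.$$

Hence $P\{S_i>y\}\le Cit^{-1-\nu}$, and $\theta_s\le Ct^{-1-\nu}$ for $s\ge3t$. □

We now assume (1.4). If $R_0>1$ and $g'$ is Lipschitz (the *Lipschitz case*), we put $a=0$. Otherwise (the *convex case*) we fix $0<a\le1/16$ such that $g$ is convex on $[0,2a]$ and $g(a)\le1/2$. From now on $w_t$ is the solution with $w_0(x)=\frac12I\{x\le0\}$, and

$$D\psi(x)=E|\psi(x+X)-\psi(x)|,\qquad e_t=Dw_t+(w_t-a)_+.$$

The next lemma says that, away from saturation, variation in space is dominated by growth in time.

**Lemma 3.2.** *There are an integer $k$ and a constant $C_0$, depending only on $g$, such that $z_t=w_{t+k}-w_t\ge0$ everywhere and*

$$e_t(x)\le C_0z_t(x)\quad\text{whenever }w_t(x)\le1-\gamma_0.$$

**Proof.** By Lemma 3.1 there is $k_0=k_0(g)$ such that $w_j\ge w_0$ for all $j\ge k_0$. Hence $w_{t+j}\ge w_t$ for all $t$ and all $j\ge k_0$. We shall take $k>k_0$, so that $z_t\ge0$ and

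$$F*w_t\le w_{t+1}\le w_{t+k}. \tag{3.3}$$

*The Lipschitz case.* By (3.3) we have $e_t\le3w_t+z_t$, so it is enough to bound $w_t$. Choose $1<R<R_0$ and $k_1$ with $R^{k_1}\ge4$. Choose $b_0>0$ such that $g(u)\ge Ru$ for $u\le\Lambda^{k_1}b_0$.

If $b=w_t(x)\le b_0$, comparison with the solution started from $bI\{\cdot\le x\}$ gives

$$w_{t+k_1}(x)\ge R^{k_1}b\,P\{S_{k_1}\ge0\}\ge2b.$$

Thus $z_t(x)\ge w_t(x)$ if $k\ge k_0+k_1$. If $b_0\le w_t(x)\le1-\gamma_0$, then Lemma 3.1 gives $z_t(x)\ge\gamma_0/2$ for large $k$.

*The convex case.* We use four steps.

*Step 1.* There is $0<\gamma\le\gamma_0$, depending only on $g$, such that every backward walk satisfies

$$P\{M_j>1-\gamma\text{ and }M_{j+1}<a\text{ for some }j\}\le1/4. \tag{3.4}$$

Let $0<\theta\le1/2$. By Lemma 3.1 there is an integer $m\le C\theta^{-1/(1+\nu)}$ such that $w_s(y)\ge a$ implies $w_{s+m}(y)>1-\theta$.

Suppose that $1/2\le M_j\le1-\theta$ and that at least $m$ steps remain. With conditional probability at least $1/2$ we have $S_{j+m}\ge S_j$, and then $M_{j+m}<a$. By (3.1), the sequence then stays below $1/2$ with probability at least $7/8$. So the expected number of $j$ with $1/2\le M_j\le1-\theta$ is at most $3m$. Summing over $\theta=2^{-i}\gamma$, $i\ge1$, we get

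$$E\sum_j(1-M_j)I\{M_j>1-\gamma\}\le C\gamma^{\nu/(1+\nu)}.$$

Given the past, the probability of $\{M_{j+1}<a\}$ is at most $(1-M_j)/(1-g(a))\le2(1-M_j)$. Hence (3.4) holds for small $\gamma$.

*Step 2.* Choose $k>k_0$ such that $w_t(x)\ge a$ implies $w_{t+k}(x)\ge1-\gamma/2$, and let $\mu=a\wedge(\gamma/2)$. Call a point $(t,x)$ *active* if $z_t(x)\ge\mu$. At any other point either $w<a$, and we call the point *low*, or $w>1-\gamma$, and we call it *high*. There are no high points at time $0$.

The lemma is clear at active points and asserts nothing at high points. At low points (3.3) gives

$$e_t=F*w_t-w_t+2d_t\le z_t+2d_t,\qquad d_t(x)=E(w_t(x)-w_t(x+X))_+.$$

It remains to prove that $d\le Cz$ at low points.

Since $w_t$ is monotone, $d_{t+1}=F*d_t^*$ and $z_{t+1}=F*z_t^*$, where

$$d_t^*(x)=E\big(g(w_t(x))-g(w_t(x+X))\big)_+,\qquad z_t^*=g(w_{t+k})-g(w_t).$$

At low points $w+z<2a$, so convexity gives $d^*\le g'(w)d$, $z^*\ge g'(w)z$ and $g'(w)\ge1$. At active points $d^*\le1$ and $z^*\ge\kappa\mu$. At high points $w_{t+1}\ge w_t/2\ge1/4$, and therefore $d_t^*\le1-w_{t+1}\le Cf(w_{t+1})$. A backward walk shifted by one unit of time is again a backward walk. So by (3.1) every backward walk $Z$ satisfies

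$$E\sum_jd^*(Z_j)I\{Z_j\text{ is high}\}\le C_1, \tag{3.5}$$

where $C_1=C_1(g)$.

*Step 3.* Let $Y$ be the backward walk from a low point $(t,x)$. Since $d_0=0$ at low points, we may assume $t\ge1$. Let $\tau$ be the first $j$ for which $Y_j$ is not low, with $\tau=\infty$ if there is none. For $j<\tau$ put $W_j=\prod_{1\le i\le j}g'(w(Y_i))$. These weights are nondecreasing in $j$. Iterating the relations of Step 2, we obtain

$$z_t(x)\ge\kappa\mu N,\qquad d_t(x)\le N+N',$$

where

$$N=E\big(W_{\tau-1};\ \tau\le t,\ Y_\tau\text{ active}\big),\qquad N'=E\big(W_{\tau-1}d^*(Y_\tau);\ \tau\le t,\ Y_\tau\text{ high}\big).$$

We must show that $N'\le CN$.

Let $X'$ have distribution $F$ and be independent of the walk. Put

$$Z_j=(t-j-1,\ x+S_j+X'),\qquad 0\le j<t,$$

and $\mathcal F_j=\sigma(X',S_1,\dots,S_j)$. Given $X'$, the sequence $Z$ is a backward walk. Given $S_1,\dots,S_j$, the points $Z_j$ and $Y_{j+1}$ have the same distribution. Therefore

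$$N=E\sum_{j<\tau\wedge t}W_jI\{Z_j\text{ active}\},\qquad N'=E\sum_{j<\tau\wedge t}W_jd^*(Z_j)I\{Z_j\text{ high}\}. \tag{3.6}$$

*Step 4.* A *run* is a maximal interval of indices $j<\tau\wedge t$ for which $Z_j$ is high. Since $Z_{t-1}$ is not high, each run is followed by an index $\zeta\le t-1$. Call the run *good* if $\zeta=\tau$ and $Y_\tau$ is active, or if $\zeta<\tau$ and $Z_\zeta$ is active.

If a run is not good, then either $Y$ reaches a high point or $Z$ steps from a high point to a low one. Suppose that $j$ belongs to a run. By (3.1) and (3.4), given $\mathcal F_j$, this run is good with probability at least $1-2a-1/4\ge1/2$.

Put $\Delta_j=W_j$ if $j$ begins a run, $\Delta_j=W_j-W_{j-1}$ at the other indices of a run, and $\Delta_j=0$ outside the runs. Then $\Delta_j$ is nonnegative and $\mathcal F_j$-measurable. Conditioning on $\mathcal F_j$ and using (3.5) and (3.6), we get

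$$\begin{aligned}
N'&=E\sum_j\Delta_j\sum_{l\ge j,\ l\text{ in the run of }j}d^*(Z_l)\le C_1E\sum_j\Delta_j\\
&\le2C_1E\sum_j\Delta_jI\{\text{the run of }j\text{ is good}\}=2C_1E\sum_{\text{good runs}}W_{\zeta-1}.
\end{aligned}$$

The good runs with $\zeta=\tau$ contribute at most $N$ to the last expectation, by the definition of $N$. The others contribute at most $N$ by (3.6), since $W_{\zeta-1}\le W_\zeta$. Thus $N'\le4C_1N$. □

We say that a distribution $F_1$ is *$(\eta,\varepsilon)$-close to $F$* if for every half-line $J$

$$|F_1(J)-F(J)|\le\eta\,(F(J)\wedge(1-F(J)))+\varepsilon.$$

**Lemma 3.3.** *If $F_1$ is $(\eta,\varepsilon)$-close to $F$ and $\eta\le1$, then*

$$|F_1*\psi-F*\psi|\le\eta D\psi+\varepsilon \tag{3.7}$$

*for all nonincreasing $\psi:\mathbb R\to[0,1]$, and*

$$F_1*g(w_t)\le w_{t+1}+C\eta e_{t+1}+\varepsilon,\qquad F_1*e_t\le Ce_{t+1}+2\varepsilon. \tag{3.8}$$

**Proof.** Both $\psi$ and $D\psi$ are integrals over $s\in[0,1]$ of the corresponding quantities for $I\{\psi>s\}$. For the indicator of a half-line, (3.7) is immediate, and so it holds in general.

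We claim that $D\psi\le4F*D\psi$. By the same reduction and by symmetry, it is enough to consider a half-line $J\subset(-\infty,0)$. Let $p=F(J)\le1/2$. The probability that exactly one of $X$ and $X+X'$ lies in $J$ is at least

$$P\{X\in J,\ X'\ge-X\}+P\{X\le0,\ X\notin J,\ X'\in J\}\ge p^2/2+(1/2-p)p\ge p/4,$$

which proves the claim. Since $D$ commutes with convolution on nonincreasing functions,

$$Dw_{t+1}=F*Dg(w_t)\ge\kappa F*Dw_t\ge\kappa Dw_t/4. \tag{3.9}$$

The first part of (3.8) follows from (3.7) and (3.9).

Let $\psi_\pm(x)=E\psi(x\pm|X|)$. Then $D\psi=(\psi_--\psi_+)/2$ and $D\psi_-+D\psi_+=2F*D\psi$. Applying (3.7) to $\psi_\pm$, we get

$$F_1*Dw_t\le2F*Dw_t+\varepsilon.$$

By (3.7) and $w_t\le w_{t+1}+Dw_t$ we also have

$$F_1*(w_t-a)_+\le(w_t-a)_++2Dw_t+\varepsilon\le(w_{t+1}-a)_++3Dw_t+\varepsilon.$$

Adding these bounds and using (3.9) completes the proof. □

We can now prove the deterministic result behind Theorem 1.1.

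**Lemma 3.4.** *For any $\delta>0$ there are $0<\eta\le1$ and $C$, depending only on $g$ and $\delta$, with the following property. If $F$ is symmetric and $F_1$ is $(\eta,\varepsilon)$-close to $F$, then*

$$A_F(x)\le(1+\delta)A_{F_1}(x)+C\quad\text{whenever }A_{F_1}(x)<T(C\varepsilon).$$

**Proof.** Let $a_0=\min(\rho/\Lambda,\,1-\rho,\,1/4)$. In the convex case we replace $a_0$ by $a_0\wedge a$. For $0\le w,\lambda\le1$ and $0\le q\le a_0$ we have

$$g((1-\lambda)w+\lambda q)\le(1-\lambda)g(w)+\lambda\bar g(q)+C\lambda(w-a)_+, \tag{3.10}$$

where $\bar g=g$ in the convex case and $\bar g(q)=R_0q+Cq^2$ in the Lipschitz case. In the convex case, use convexity if $w\le2a$, and bound the left side by $g(w)$ otherwise. In the Lipschitz case, use $g(u+y)\le g(u)+g(y)+Cuy$ and $g(w)\le\Lambda w$.

Let $K=\lceil k/\delta\rceil$, $B_0=8$ and $B_{j+1}=C_2(B_j+1)$, where $C_2=C_2(g)$ is large. Choose $0<\lambda<\gamma_0$ with $\lambda B_K(1+C_0)\le1/2$, and put $\eta=(1-\rho)\lambda/2$. Define

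$$\bar q_0=0,\qquad \bar q_{t+1}=(\bar g(\bar q_t)+3\varepsilon/\lambda)\wedge1.$$

This sequence is nondecreasing, and we consider only times at which it is at most $a_0$.

Let $v_t$ solve (1.1) with kernel $F_1$. We say that $\mathcal P(t,s)$ holds if

$$v_t\le w_s+\lambda\ \text{ everywhere},\qquad v_t\le(1-\lambda)w_s+\lambda\bar q_t\ \text{ on }\{w_s\le1-\gamma_0\}.$$

We show that $\mathcal P(t,s)$ implies $\mathcal P(t+j,s+j+k)$ for $0\le j\le K$.

First,

$$v_{t+j}\le(1-\lambda)w_{s+j}+\lambda\bar q_{t+j}+\lambda B_je_{s+j}. \tag{3.11}$$

For $j=0$ this holds because $e_s\ge1/4$ where $w_s>1-\gamma_0$. If it holds for some $j<K$, then (3.10) gives

$$g(v_{t+j})\le(1-\lambda)g(w_{s+j})+\lambda\bar g(\bar q_{t+j})+\lambda(\Lambda B_j+C)e_{s+j}.$$

We convolve with $F_1$ and use (3.8), $\eta\le\lambda$ and $\lambda(\Lambda B_j+C)\le1$. This gives (3.11) for $j+1$.

By (3.11), Lemma 3.2 and the choice of $\lambda$,

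$$v_{t+j}\le(1-\lambda)w_{s+j+k}+\lambda\bar q_{t+j}\quad\text{on }\{w_{s+j}\le1-\gamma_0\}. \tag{3.12}$$

This set contains $\{w_{s+j+k}\le1-\gamma_0\}$, so the second half of $\mathcal P(t+j,s+j+k)$ holds.

We prove the first half by induction. It is clear for $j=0$. Suppose that $v_{t+j}\le w_{s+j+k}+\lambda$. Then

$$g(v_{t+j})\le g(w_{s+j+k})+\rho\lambda.$$

Indeed, where $w_{s+j+k}>1-\gamma_0$ this follows from $g'\le\rho$, and elsewhere it follows from (3.12) and $\Lambda a_0\le\rho$. By (3.7),

$$v_{t+j+1}\le w_{s+j+k+1}+\rho\lambda+\eta+\varepsilon\le w_{s+j+k+1}+\lambda,$$

because $3\varepsilon/\lambda=\bar q_1\le1-\rho$. This completes the induction.

By Lemma 3.1 there is $s_0=s_0(g,\delta)$ with $w_{s_0}(0)\ge1-\lambda$, and then $\mathcal P(0,s_0)$ holds. Proceeding in blocks of length $K$, we find that if $\bar q_t\le a_0$, then

$$v_t\le w_s+\lambda\quad\text{for some }s\le(1+\delta)t+s_0+k.$$

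If in addition $v_t(x)\ge1/2$, then $u_s(x)\ge w_s(x)\ge1/4$, and Lemma 3.1 gives $A_F(x)\le s+C$.

It remains to check that $\bar q_t\le a_0$ for $t<T(C\varepsilon)$, with a suitable $C=C(g,\delta)$.

In the Lipschitz case, consider a recursion $q_{t+1}=R_0q_t+O(q_t^2)+\varepsilon$ with $q_0=0$. While $q_t$ is small, $q_t+\varepsilon/(R_0-1)$ grows geometrically, so the quadratic terms change it only by a bounded factor. Hence both $T(\varepsilon)$ and the time at which $\bar q_t$ passes $a_0$ equal $\log(1/\varepsilon)/\log R_0+O(1)$, which is enough.

In the convex case, choose $j$ such that $j$ iterations of $g$ take $a_0$ above $1/2$. Since $g$ is Lipschitz, $\bar q_{j+1}\le C\varepsilon$. So the sequence defining $T(C\varepsilon)$ satisfies $q_t\ge\bar q_{t+j}$ for $t\ge1$. Thus $\bar q_t>a_0$ implies $t\ge T(C\varepsilon)$. □

Let $G_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$, and put

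$$\varepsilon_n(\eta)=\sup_{0\le s\le1}(|G_n(s)-s|-\eta s).$$

**Lemma 3.5.** *For $0<\eta\le1$ we have $E\varepsilon_n(\eta)\le C/(n\eta)$, where $C$ is an absolute constant.*

**Proof.** Let $V(y)=\sup_{s\le y\wedge1}|G_n(s)-s|$. Doob's inequality for the martingale $(G_n(s)-s)/(1-s)$ on $[0,1/2]$, together with the reflection $s\mapsto1-s$, gives $EV^4(y)\le C(y/n)^2$ for $y\ge1/n$. With $y_j=2^j/(n\eta^2)$ we have

$$\varepsilon_n(\eta)\le V(y_0)+\sum_{j\ge0}V^4(y_{j+1})/(\eta y_j)^3.$$

Taking expectations proves the lemma. □

**Proof of Theorem 1.1.** Take $\eta$ from Lemma 3.4 and write $\varepsilon_n=\varepsilon_n(\eta/2)$. We represent the $|X_i|$ by the quantile transformation. For a half-line $J$ not containing $0$, both $F(J)$ and $\hat F_n(J)$ are at most $1/2$, and

$$|\hat F_n(J)-F(J)|\le\tfrac12\eta F(J)+\tfrac12\varepsilon_n.$$

This implies $|\hat F_n(J)-F(J)|\le\eta\hat F_n(J)+\varepsilon_n$. Taking complements, we see that each of $F$ and $\hat F_n$ is $(\eta,\varepsilon_n)$-close to the other. By Lemma 3.5, $\varepsilon_n\le C/(n\eta\delta)$ with probability at least $1-\delta$.

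The constants in Lemma 3.4 do not depend on the kernel. We may therefore apply it to both $(F,\hat F_n)$ and $(\hat F_n,F)$, and the theorem follows. □

**Proof of Theorem 1.2.** Since $u_t(x)\to0$ as $x\to\infty$, we have $A_F(x)>h$ for large $x$. Let $v_t^x$ solve (1.1) with kernel $F_x$, and put

$$p_t=\inf_y\liminf_{x\to\infty}v_t^x(x+y).$$

By symmetry, $v_t^x\ge1/2$ on $(-\infty,0]$. So Fatou's lemma gives $p_{t+1}\ge(1-\varepsilon)g(p_t)+\varepsilon/4$. As long as $g(p_t)\le1/8$, this is at least $g(p_t)+\varepsilon/8$. Hence $p_t>g^{-1}(1/8)$ for some $t\le T(\varepsilon/8)$. Lemma 3.1 now gives $A_{F_x}(x)\le T(\varepsilon/8)+C$ for large $x$.

The law of the sample under $F_x$ dominates $(1-\varepsilon)^n$ times its law under $F$. By the triangle inequality, the sum of the two risks is at least $(1-\varepsilon)^n(h-T(\varepsilon/8)-C)$. □

**Proof of Corollary 1.1.** Assume (1.5), fix $\delta$, and take $C$ from Theorem 1.1. For large $n$ we have $(1-\delta)h_n<T(C/n)$. On the event in Theorem 1.1, at each $x$ either the bound of that theorem applies or both arrival times exceed $(1-\delta)h_n$. So the risk of $\hat A_n\wedge h_n$ is at most $2\delta h_n+C$.

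If (1.5) fails for some $K$, Theorem 1.2 with $\varepsilon=8K/n$ shows that $\limsup\mathcal R(n,h_n)/h_n>0$. □

**Proof of Theorem 1.3.** Extend $g$ by constants outside $[0,1]$. Since $g(u)/u$ is nonincreasing, we have $g'\le R_0$. Also, for $u\in[0,1]$ and $y\ge0$,

$$g(bu+y)\le bg(u)+R_0y\quad(b\ge1),\qquad g(bu-y)\ge bg(u)-R_0y\quad(0\le b\le1).$$

By the quantile transformation and integration over level sets,

$$|F_n*\psi-F*\psi|\le\eta F*\psi+\varepsilon_n(\eta)$$

for all $0<\eta\le1$ and all nonincreasing $\psi$ with values in $[0,1]$. In generation $s$ we use this with $\eta_s=\eta/(s+1)^2$. Induction gives

$$u_t\prod_{s<t}(1-\eta_s)-y_t\le\hat u_t\le u_t\prod_{s<t}(1+\eta_s)+y_t,$$

where $y_0=0$ and $y_{s+1}=(1+\eta_s)R_0y_s+\varepsilon_n(\eta_s)$. By Lemma 3.5,

$$E\|\hat u_t-u_t\|\le C\eta+CR_0^t/(n\eta).$$

The choice $\eta=(R_0^t/n)^{1/2}$ proves the upper bound, which is trivial if $R_0^t>n$.

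For the lower bound let $P\{X=1\}=p=1-P\{X=0\}$. Then $b_s=u_s(1)$ satisfies $b_{s+1}=p+(1-p)g(b_s)$, and $b_s\le CpR_0^s$. If $p\le\varepsilon_1R_0^{-t}$ with a small $\varepsilon_1=\varepsilon_1(g)$, then

$$\frac{\partial b_t}{\partial p}\ge\prod_{1\le s<t}(1-p)(R_0-Cb_s)\ge R_0^t/C.$$

Take $p_0=\varepsilon_1R_0^{-t}/2$ and $p_1=p_0+\min(p_0,(p_0/n)^{1/2})$. The Kullback–Leibler divergence between the two samples is at most $2$, while the two values of $b_t$ differ by at least $C^{-1}((R_0^t/n)\wedge1)^{1/2}$. Le Cam's two-point bound completes the proof. □

**Proof of Theorem 2.1.** In this proof constants may depend on $F$, and we extend $g$ linearly to a $C^1$ function on $\mathbb R$. We now take $\rho$ with $\max(g'(0),g'(1))<\rho<1$.

*Step 1.* We use the following theorem of Yagisita (2009). Let $Q$ be an order preserving, translation invariant map of the monotone functions $\mathbb R\to[0,1]$ into themselves. Assume that $Q$ takes locally uniformly convergent sequences to almost everywhere convergent ones, and that on constants it is bistable with unstable state $\alpha$. Assume also that every wave from $1$ to $\alpha$ is faster than every wave from $\alpha$ to $0$, speeds being measured towards the lower state. Then there is a monotone wave from $1$ to $0$.

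For $Q\psi=F*g(\psi)$ only the last condition needs proof. Waves are continuous because $F$ has a density. Lemma 3.1, applied to $g$ on $[\alpha,1]$ after rescaling, shows that a wave from $1$ to $\alpha$ has positive speed. After reflection it shows that a wave from $\alpha$ to $0$ has negative speed. So there are $c\in\mathbb R$ and a nonincreasing $\phi$ with

$$\phi(x)=F*g(\phi)(x+c),\qquad\phi(-\infty)=1,\quad\phi(\infty)=0.$$

Since the density of $F$ is bounded and positive, $\omega=-\phi'$ is bounded and positive. It satisfies $\omega=L\omega$, where

$$Lz(x)=F*(g'(\phi)z)(x+c).$$

Hence $\omega$ is uniformly continuous and, being integrable, vanishes at $\pm\infty$.

*Step 2.* We prove (2.2) by the argument of Fife and McLeod (1977). For small $b_0>0$ and large $l$, and for $0\le b\le b_0$, the quantity $F*(g(\phi+b)-g(\phi))(x+c)$ is at most $\rho b$ if $|x|>l$, and at most $\Lambda b$ for all $x$. Since $\omega$ is continuous and positive, after decreasing $b_0$ we can find $B$ such that $\phi(x-Bb)\ge\phi(x)+\Lambda b$ for $|x|\le l$. With $\varepsilon=\|F_1-F\|$ we obtain

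$$F_1*g(\phi+b)(x+c)\le\phi(x-Bb)+\rho b+\Lambda\varepsilon.$$

Let $b_{t+1}=\rho b_t+\Lambda\varepsilon$ and $\xi_{t+1}=\xi_t+Bb_t$. If $\Lambda\varepsilon\le(1-\rho)b_0$, then $\phi(x-ct-\xi_t)+b_t$ is a supersolution for the kernel $F_1$. It dominates $u_0$ at time $0$ if $\xi_0$ is large. Thus $m_t(F_1)\le ct+C(1+\varepsilon t)$. The lower bound is proved in the same way. Taking $F_1=F$ shows that $c_0=c$.

*Step 3.* Consider $L$ on $C[-\infty,\infty]$, and split its multiplier as $g'(\phi)\wedge\rho+(g'(\phi)-\rho)_+$. The first part gives an operator of norm at most $\rho$. The second part has compact support and gives a compact operator, by the Arzelà–Ascoli theorem. So $\mathrm{Id}-L$ is a Fredholm operator of index zero.

We claim that $z\ge Lz$ forces $z$ to be a multiple of $\omega$. Take a compact interval outside which $g'(\phi)\le\rho$. After subtracting a multiple of $\omega$, we may assume that the minimum of $z$ on this interval is $0$. Then $z\ge Lz\ge\rho\inf z$, so $z\ge0$. At a zero of $z$ we have $Lz=0$, and positivity of the density gives $z\equiv0$.

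Consequently the null space of $\mathrm{Id}-L$ is spanned by $\omega$, and $\omega$ is not in the range. So the range is the null space of a bounded linear functional $\pi$ with $\pi(\omega)=1$.

*Step 4.* Let $F_s$ be distribution functions such that $(F_s-F)/s\to H$ uniformly as $s\downarrow0$, where $H$ is continuous. Put

$$\tilde H(x)=-\int H(y)\,(g'(\phi)\omega)(x+c-y)\,\mathrm dy.$$

This function is continuous and vanishes at $\pm\infty$. Integration by parts gives $(F_s-F)*g(\phi)(\cdot+c)=s\tilde H+o(s)$ uniformly.

Fix $\theta>0$ and let $b=\pi(\tilde H+\theta)$. By Step 3 there is $z\in C[-\infty,\infty]$ with $z-Lz=\tilde H+\theta-b\omega$. Let $\Phi=\phi+sz$. The function $g'(\phi)z$ is a uniform limit of functions of bounded variation, so $(F_s-F)*(g'(\phi)z)\to0$ uniformly. Therefore, uniformly in $x$,

$$\Phi(x-sb)-F_s*g(\Phi)(x+c)=s\,(b\omega+z-Lz-\tilde H)(x)+o(s)=s\theta+o(s).$$

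The equation for $z$ shows that $z(\pm\infty)>0$. Hence for small $s$ a translate of $\Phi$ dominates $u_0$, and $\Phi$ moving at speed $c+sb$ is a supersolution. It follows that $c(F_s)\le c+sb$. Replacing $\theta$ by $-\theta$ gives the corresponding lower bound. Letting $\theta\downarrow0$, we conclude that

$$(c(F_s)-c_0)/s\to\pi(\tilde H).$$

Thus $c(\cdot)$ is Hadamard differentiable at $F$, tangentially to the continuous functions.

Donsker's theorem and the delta method (van der Vaart and Wellner, 1996, Theorem 3.9.4) now give

$$n^{1/2}(\hat c_n-c_0)=n^{1/2}\int\chi\,\mathrm d(\hat F_n-F)+o_P(1),\qquad\chi(y)=\pi\big(g(\phi(\cdot+c-y))\big).$$

The function $\chi$ is bounded, so the limit is normal with $\sigma^2=\operatorname{var}\{(\chi(X)+\chi(-X))/2\}$. Hadamard differentiability also carries the bootstrap limit theorem for the empirical process over to $\hat c_n^*$ (van der Vaart and Wellner, 1996, Theorem 3.9.11). □
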